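\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amsthm, amssymb, bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\Id}{Id}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Marcinkiewicz--Zygmund inequalities at almost linear cost]{Marcinkiewicz--Zygmund Inequalities of Linear Size and Almost Linear Cost for Arbitrary Frequency Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every space of trigonometric polynomials with $m$ frequencies in $\Z^d$ has a weighted $L_2$ Marcinkiewicz--Zygmund inequality with few points and a fast Fourier transform.
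For a distortion $m^{-1/2}\le\varepsilon\le1/2$ we use $O(m/\varepsilon^2)$ points, which is the optimal worst-case order.
The Fourier matrix and its adjoint can be applied, to any fixed inverse-polynomial accuracy, in $\varepsilon^{-2}m^{1+o(1)}$ real-number operations, regardless of $d$ and of the size of the frequencies.
For fixed $\varepsilon$, a randomized algorithm finds the points and weights in $dm^{1+o(1)}$ operations.
The points are selected from shifted Bohr sets.
We also show that, among methods which cover the points by generalized arithmetic progressions and in a cost model for such covers, the worst-case overhead over $m$ is $\exp((\log m)^{1/2+o(1)})$.
Unions of rank-1 lattices incur at least $m^{c/\log\log m}$ in this model.
As a consequence of the construction, least-squares approximation from $O(m)$ samples attains near-best error bounds at almost linear cost.
\end{abstract}

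\subjclass[2020]{Primary 41A17; Secondary 65T50, 65Y20}
\keywords{Marcinkiewicz--Zygmund inequality, fast Fourier transform, Bohr set, rank-1 lattice, weighted least squares, spectral sparsification}

\maketitle

\section{Introduction}

A sampling scheme for least-squares approximation has three costs: the function evaluations, the solution of the linear system, and the search for the points.
A Marcinkiewicz--Zygmund inequality with few points keeps the first cost and the number of solver iterations small, but gives no control over the rest.
We show that for trigonometric polynomials all three costs can be made almost linear in the dimension of the space.

Write $\T=\R/\Z$ and $\chi(t)=\exp(2\pi\mathrm it)$.
For $I\subset\Z^d$ with $|I|=m$, let $\mathcal T_I\subset L_2(\T^d)$ be the span of the functions $\chi(\bm k\cdot\bm x)$, $\bm k\in I$.
The \emph{Marcinkiewicz--Zygmund (MZ) inequality} with distortion $\varepsilon$, points $\bm x_1,\dots,\bm x_n\in\T^d$, and weights $w_i>0$ reads
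\begin{equation}
 (1-\varepsilon)\|f\|_{L_2}^2\le\sum_{i=1}^nw_i|f(\bm x_i)|^2\le(1+\varepsilon)\|f\|_{L_2}^2
 \quad\text{for all }f\in\mathcal T_I.
 \tag{MZ}\label{eq:mz}
\end{equation}
With the Fourier matrix $\bm L=[\chi(\bm k\cdot\bm x_i)]_{i\le n,\,\bm k\in I}$ and $\bm W=\diag(w_i)$, this means $\|\bm L^*\bm W\bm L-\Id\|\le\varepsilon$.

The number of points is well understood.
The theorem of Batson, Spielman, and Srivastava \cite{BSS12} provides $O(m/\varepsilon^2)$ points, see also \cite{BSU23,CDKU26}.
Bartel \cite{Bar26} proved that this is the worst-case order for general function spaces when $\varepsilon\ge m^{-1/2}$, and trigonometric examples on the circle are given in \cite{LP26}.
The last section of \cite{Bar26} weighs the number of points against the costs of multiplying by $\bm L$ and of building the design.
That discussion is our starting point.

For arbitrary $I$ and fixed $\varepsilon$, the constructions known to us leave the following choices.
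\begin{itemize}
\item Random sampling needs $O(m\log m)$ points \cite{CDL13}, and frame subsampling reduces this to $O(m)$ at a cost cubic in $m$ \cite{BSU23}. The matrix is unstructured, so the standard matrix-vector product takes at least $m^2$ operations.
\item Subsampling a reconstructing rank-1 lattice keeps the FFT available \cite{BKPU24}. The FFT runs over the entire lattice, whose size can be of order $m^2$.
\item K\"ammerer's multiple rank-1 lattices \cite{Kae19} have $O(m\log m)$ points and a transform of cost $m\log^{O(1)}m$, under a mild bound on the frequencies. They guarantee that $\bm L$ has full rank, but not \eqref{eq:mz}.
\end{itemize}
Fast transforms at arbitrary points exist for special sets, such as hyperbolic crosses in a fixed dimension \cite{DKP10}.
On cyclic groups, Kapralov \cite{Kap17} estimates prescribed Fourier coefficients quickly from few samples. His guarantee is probabilistic for each signal and does not give \eqref{eq:mz}.

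We count operations on real numbers: arithmetic, comparisons, rounding, elementary functions, and draws of uniform or Gaussian variables.
Floating-point errors are not analyzed.
Our overhead is expressed by
\begin{equation*}
 \Lambda(m,\delta)\coloneqq\big(\log(m/\delta)\big)^{\sqrt{\log m}},
 \qquad \Lambda(m)\coloneqq\Lambda(m,1).
\end{equation*}
We have $\Lambda(m,\delta)=m^{o(1)}$ if $\delta\ge m^{-a}$ for a fixed $a$, and even if $\delta\ge\exp(-\log^am)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds.
Let $I\subset\Z^d$ with $|I|=m\ge16$, and let $m^{-1/2}\le\varepsilon\le1/2$.
A randomized algorithm using at most $\varepsilon^{-13}dm\Lambda(m)^C$ operations returns, with probability at least $0.9$, points, weights, and auxiliary data with these properties.
\begin{enumerate}
\item[(i)] There are $n\le Cm/\varepsilon^2$ points, and \eqref{eq:mz} holds.
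\item[(ii)] For every $0<\delta<1$ there is a matrix $\widetilde{\bm L}$, with entries within $\delta$ of those of $\bm L$, such that $\widetilde{\bm L}$ and $\widetilde{\bm L}^*$ can be applied to any vector in at most $\varepsilon^{-2}m\Lambda(m,\delta)^C$ operations.
\end{enumerate}
\end{theorem}

We have not optimized the constants or the exponent $13$, and the result is an asymptotic one.
It is natural to ask whether lattices could achieve the same, or whether the overhead could be a power of $\log m$.
A \emph{progression} of rank $\rho\ge1$ and volume $V$ is a set
\begin{equation}\label{eq:progression}
 \Big\{\bm y+\sum_{i=1}^\rho z_i\bm\gamma_i: z_i\in\Z,\ |z_i|\le n_i\Big\}\subset\T^d,
 \qquad V=\prod_{i=1}^\rho(2n_i+1),
\end{equation}
with integers $n_i\ge1$.
Shifted rank-1 lattices are progressions of rank one.
To a family of progressions with ranks $\rho_l$ and volumes $V_l$ we assign the cost
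\begin{equation*}
 \sum_l(2^{\rho_l}m+V_l).
\end{equation*}
This is an optimistic count for one nonequispaced FFT per progression: each coefficient is spread to two grid points per direction, and each output is written once.
Let $\mathcal C(I)$ be the least cost of a family whose union contains points satisfying \eqref{eq:mz} with $\varepsilon=1/2$ and some weights.
Let $\mathcal C_1(I)$ be the same quantity with all ranks equal to one.

\begin{theorem}\label{thm:cover}
There are absolute constants $c,C>0$ such that, for all sufficiently large $m$, every set $I\subset\Z^d$ of size $m$ satisfies
\begin{equation*}
 \mathcal C(I)\le m\exp\big(C\sqrt{\log m}\,\log\log m\big),
\end{equation*}
while some $I\subset\{0,\dots,m^2\}$ of size $m$ satisfies
\begin{equation*}
 \mathcal C(I)\ge m\exp\Big(c\sqrt{\frac{\log m}{\log\log m}}\Big)
 \quad\text{and}\quad
 \mathcal C_1(I)\ge m\exp\Big(\frac{c\log m}{\log\log m}\Big).
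\end{equation*}
\end{theorem}

Thus the power $1/2$ of the logarithm is sharp in this model, and multiple rank-1 lattices cannot reach it, even after shifting, subsampling, and reweighting.
We do not claim a lower bound for general algorithms.

The main difficulty in Theorem~\ref{thm:main} is the upper inequality in \eqref{eq:mz}.
On a lattice, the upper constant is the largest number of frequencies that alias with each other, so a single large aliasing class spoils it.
We sample along a Bohr set with about $\sqrt{\log m}$ random generators.
The aliasing classes are then built from independent steps, and a stretched exponential potential controls all of them at once.
Random shifts turn the resulting upper inequality into a two-sided one on $\varepsilon^{-2}m^{1+o(1)}$ points.
The Bohr set lies in a progression of almost the same size, which gives the fast transform.
That transform is then used to carry out the subsampling to $O(m/\varepsilon^2)$ points.

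For least squares, Theorem~\ref{thm:main} gives an approximation from $O(m)$ samples whose total cost, including the design, is $dm^{1+o(1)}$.
After a random shift, its root mean square error is at most twice the best $L_2$ error from $\mathcal T_I$, up to the solver tolerance.
For translation-invariant Hilbert spaces on $\T^d$ with square-summable singular values, we attain the worst-case bound of Dolbeault, Krieg, and Ullrich \cite{DKU23}, up to a constant, with $2m$ precomputed points and $m^{1+o(1)}$ operations per function.

Section~\ref{sec:bohr} proves the MZ inequality on shifted Bohr sets, and Section~\ref{sec:fft} gives the transform.
Section~\ref{sec:sub} contains the subsampling and completes the proof of Theorem~\ref{thm:main}.
Theorem~\ref{thm:cover} is proved in Section~\ref{sec:hard}, and Section~\ref{sec:ls} treats least squares.

\subsection*{Notation.}
For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order.
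The distance from $t$ to $\Z$ is $\|t\|_\T$.
Logarithms are natural unless a base is shown.
The letters $c,C$ stand for positive absolute constants that may change from line to line.

\section{MZ inequalities on shifted Bohr sets}\label{sec:bohr}

Given $m\ge16$, put
\begin{equation*}
 r=\big\lceil\sqrt{\log_2m}\,\big\rceil,\qquad Q=2^r .
\end{equation*}
Choose a prime $Q<p<2Q$, and let $M$ be the least power of $p$ with
\begin{equation}\label{eq:M}
 M\ge300\,mQ^2(9Q)^r .
\end{equation}
Then $M$ is odd, and every nonzero integer of modulus less than $Q$ is a unit in $\Z_M=\Z/M\Z$.
Since $m\le Q^r\le4^rm$, we have
\begin{equation}\label{eq:Msize}
 M\ge300m^2,\qquad M/Q^r\le600\cdot72^rm,\qquad\log M\le C\log m .
\end{equation}
Any factor of the form $(C\log m)^{Cr}$ is bounded by a fixed power of $\Lambda(m)$.
Throughout, $\bm v\in\Z_M^r$ and $\bm\alpha\in\T^d$ are independent and uniformly distributed.

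\subsection{The largest aliasing class}

The next lemma is an analog of the maximal load bounds for linear hashing over $\mathbb F_2$.
Revealing one generator at a time goes back to \cite{ADMPT99}, and an exponential potential was used for this purpose in \cite{JKZ25}.
Here each step merges $Q$ values that are only pairwise independent, which calls for a different potential.

\begin{lemma}\label{lem:load}
Let $\varphi\colon\Z_M\to[0,1]$ satisfy $\sum_x\varphi(x)\le m$.
With probability at least $0.99$,
\begin{equation*}
 \max_{x\in\Z_M}\ \sum_{\bm c\in\{0,\dots,Q-1\}^r}\varphi(x+\bm c\cdot\bm v)\le(\log M)^r .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi(a)=a\exp(a^{1/r})$.
We first show that, for $a_0,\dots,a_{Q-1}\ge0$ with sum $s$,
\begin{equation}\label{eq:psi}
 \psi(s)\le8\sum_i\psi(a_i)+Q\sum_{i\ne i'}\psi(a_i)\psi(a_{i'}).
\end{equation}
Let $a\ge b$ be the two largest terms.
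The binomial theorem and $Q=2^r$ give
\begin{equation*}
 s\le a+(Q-1)b\le(a^{1/r}+b^{1/r})^r,
\end{equation*}
so $\psi(s)\le s\exp(a^{1/r})\exp(b^{1/r})$.
If $a\le1$, this is at most $\mathrm e^2s\le8\sum_i\psi(a_i)$.
If $a>1$, we use $s\le a(1+(Q-1)b)$ and $\exp(b^{1/r})\le\mathrm e+\psi(b)$ to get $\psi(s)\le\psi(a)(\mathrm e+Q\psi(b))$.
This proves \eqref{eq:psi}.

Set $\varphi_0=\varphi$ and
\begin{equation*}
 \varphi_j(x)=\sum_{i=0}^{Q-1}\varphi_{j-1}(x+iv_j),
 \qquad u_j=\frac1M\sum_{x\in\Z_M}\psi(\varphi_j(x)).
\end{equation*}
If $x$ is uniform and independent of $v_j$, then $(x+iv_j,x+i'v_j)$ is uniform on $\Z_M^2$ for $i\ne i'$, because $i-i'$ is a unit.
Hence \eqref{eq:psi} yields
\begin{equation*}
 \E[u_j\mid v_1,\dots,v_{j-1}]\le8Qu_{j-1}+Q^3u_{j-1}^2 .
\end{equation*}
The truncated variables $\bar u_j=\min\{u_j,Q^{-2}\}$ therefore satisfy
\begin{equation*}
 \E[\bar u_j\mid v_1,\dots,v_{j-1}]\le9Q\bar u_{j-1}.
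\end{equation*}
Indeed, this follows from the preceding estimate if $u_{j-1}\le Q^{-2}$, and it is trivial otherwise.
As $u_0\le3m/M$, Markov's inequality and \eqref{eq:M} give
\begin{equation*}
 \mathbb P(u_r\ge Q^{-2})\le Q^2(9Q)^r\frac{3m}M\le0.01 .
\end{equation*}
Outside this event, $\psi(\varphi_r(x))\le M$ for all $x$, and so $\varphi_r(x)\le(\log M)^r$.
\end{proof}

\subsection{The upper inequality}

Consider the Bohr set
\begin{equation*}
 B=\Big\{j\in\Z:|j|<\frac M2,\ \Big\|\frac{jv_i}M\Big\|_\T\le\frac1{2Q}\text{ for }i=1,\dots,r\Big\}.
\end{equation*}
Divide $\T^r$ into $(2Q)^r$ equal cubes.
One of them contains $j\bm v/M$ for at least $M/(2Q)^r$ residues $j$.
Subtracting one such residue from all of them shows that
\begin{equation}\label{eq:Bsize}
 |B|\ge M/(2Q)^r\ge m .
\end{equation}
We allow weights on the frequencies, which will be needed in Section~\ref{sec:ls}.

\begin{proposition}\label{prop:upper}
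Let $\tau\colon\Z^d\to[0,1]$ satisfy $\sum_{\bm k}\tau_{\bm k}\le m$, and put $K=48(5\log M)^r\le\Lambda(m)^C$.
With probability at least $0.98$,
\begin{equation}\label{eq:upper}
 \frac1{|B|}\sum_{j\in B}\Big|\sum_{\bm k}b_{\bm k}\sqrt{\tau_{\bm k}}\,\chi(j\bm k\cdot\bm\alpha)\Big|^2\le K\|\bm b\|_2^2
 \quad\text{for all }\bm b\in\ell_2(\Z^d).
\end{equation}
\end{proposition}

\begin{proof}
Write $\bm k\cdot\bm\alpha\equiv(h_{\bm k}+\vartheta_{\bm k})/M$ modulo one, with $h_{\bm k}\in\Z_M$ and $|\vartheta_{\bm k}|\le1/2$.
Define
\begin{equation*}
 \varphi(x)=\sum_{\bm k:\,h_{\bm k}=x}\tau_{\bm k},
 \qquad Z=\sum_{\bm k\ne\bm l:\,h_{\bm k}=h_{\bm l}}\tau_{\bm k}\tau_{\bm l}.
\end{equation*}
For $\bm k\ne\bm l$, the number $(\bm k-\bm l)\cdot\bm\alpha$ is uniform on $\T$, so $h_{\bm k}=h_{\bm l}$ has probability at most $2/M$.
Thus $\mathbb P(Z>2)\le m^2/M\le0.01$.
If $Z\le2$, then $\varphi(x)^2\le\varphi(x)+2$, that is, $\varphi\le2$.
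We condition on such an $\bm\alpha$ and apply Lemma~\ref{lem:load} to $\varphi/2$.
With total probability at least $0.98$ we obtain
\begin{equation}\label{eq:load}
 \sum_{(\bm k,\bm c):\,h_{\bm k}-\bm c\cdot\bm v=x}\tau_{\bm k}\le2(\log M)^r
 \quad\text{for all }x\in\Z_M,
\end{equation}
where $\bm c$ ranges over $\{0,\dots,Q-1\}^r$.

We first treat the rounded frequencies. Let
\begin{equation*}
 F(j)=\sum_{\bm k}b_{\bm k}\sqrt{\tau_{\bm k}}\,\chi(jh_{\bm k}/M),
 \qquad D(j)=Q^{-r}\sum_{\bm c}\chi(-j\bm c\cdot\bm v/M).
\end{equation*}
The first series converges absolutely.
Parseval's identity on $\Z_M$, the Cauchy--Schwarz inequality, and \eqref{eq:load} give
\begin{align*}
 \sum_{j\in\Z_M}|F(j)D(j)|^2
 &=\frac M{Q^{2r}}\sum_x\Big|\sum_{(\bm k,\bm c):\,h_{\bm k}-\bm c\cdot\bm v=x}b_{\bm k}\sqrt{\tau_{\bm k}}\Big|^2\\
 &\le\frac{2M}{Q^r}(\log M)^r\|\bm b\|_2^2 .
\end{align*}
On $B$ we have $|D|\ge(2/\pi)^r$, since $|\sin(\pi Qt)|\ge(2/\pi)Q|\sin(\pi t)|$ for $|t|\le1/(2Q)$.
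Using \eqref{eq:Bsize} and $\pi^2/2<5$, we arrive at
\begin{equation}\label{eq:rounded}
 \frac1{|B|}\sum_{j\in B}|F(j)|^2\le2(5\log M)^r\|\bm b\|_2^2 .
\end{equation}

To remove the rounding, expand
\begin{equation*}
 \chi(j\vartheta_{\bm k}/M)=\sum_{\nu\ge0}\frac{(2\pi\mathrm ij/M)^\nu}{\nu!}\vartheta_{\bm k}^\nu
\end{equation*}
and apply \eqref{eq:rounded} to each sequence $(b_{\bm k}\vartheta_{\bm k}^\nu)_{\bm k}$.
Since $|2\pi j/M|\le\pi$, the triangle inequality in $\ell_2(B)$ loses at most the factor $\sum_\nu(\pi/2)^\nu/\nu!=\mathrm e^{\pi/2}$.
Its square is less than $24$.
\end{proof}

\subsection{Random shifts}

We use two forms of the matrix Chernoff inequality \cite[Theorems~5.1.1 and~7.2.1]{Tro15}.
Let $\bar{\bm G}$ be the average of $R$ independent copies of a finite random matrix $\bm G$ with $0\preceq\bm G\preceq K\Id$.
If $\E\bm G=\Id$ and the dimension is at most $m$, then
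\begin{equation}\label{eq:chernoff}
 \mathbb P(\|\bar{\bm G}-\Id\|>t)\le2m\exp\big(-Rt^2/(3K)\big)\quad\text{for }0<t<1 .
\end{equation}
If $\|\E\bm G\|=1$ and $R\ge K$, then in any dimension
\begin{equation}\label{eq:chernofftrace}
 \mathbb P(\|\bar{\bm G}\|>2)\le2\trace(\E\bm G)\,(\mathrm e/4)^{R/K}.
\end{equation}

For $0<\varepsilon\le1/2$, let $R=\lceil48K\varepsilon^{-2}\log(200m)\rceil$ and draw $\bm y_1,\dots,\bm y_R$ independently and uniformly from $\T^d$.
We obtain the list of $N=R|B|$ points
\begin{equation}\label{eq:X}
 X=(\bm y_l+j\bm\alpha)_{l\le R,\,j\in B}.
\end{equation}

\begin{corollary}\label{cor:shifts}
Let $|I|\le m$, and fix $\bm\alpha,\bm v$ such that \eqref{eq:upper} holds for the indicator function of $I$.
With probability at least $0.99$, the Fourier matrix $\bm L_X$ of the list $X$ satisfies
\begin{equation*}
 \|N^{-1}\bm L_X^*\bm L_X-\Id\|\le\varepsilon/4 .
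\end{equation*}
\end{corollary}

\begin{proof}
Let $\bm G_{\bm y}$ be the Gram matrix of the points $\bm y+j\bm\alpha$, $j\in B$, with weights $1/|B|$.
It arises from $\bm G_{\bm0}$ by conjugation with a diagonal unitary matrix, so $\bm G_{\bm y}\preceq K\Id$.
For uniform $\bm y$, orthogonality of the characters gives $\E\bm G_{\bm y}=\Id$.
Now apply \eqref{eq:chernoff} with $t=\varepsilon/4$.
\end{proof}

\section{A fast transform on Bohr sets}\label{sec:fft}

\subsection{Covering by a progression}

The passage from Bohr sets to progressions by geometry of numbers is classical, see \cite{TV06}.
Coverings with a loss of only $r^{O(r)}$ appear in \cite{HK24}.
We give the version that we need, including its cost.

A Korkin--Zolotarev basis $\bm a_1,\dots,\bm a_\rho$ of a lattice $\Gamma\subset\R^\rho$ satisfies
\begin{equation}\label{eq:kz}
 \prod_i\|\bm a_i\|_2\le\rho^\rho\det\Gamma,
\end{equation}
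see \cite{LLS90}.
For a rational lattice, Kannan's algorithm \cite{Kan87} computes such a basis in time $\rho^{O(\rho)}$ times a polynomial in the input length.

\begin{lemma}\label{lem:cover}
Let $\rho=r+1$.
With probability at least $0.99$, there are integers $g_i$ and $n_i\ge1$ such that
\begin{equation*}
 B\subset\Big\{\sum_{i=1}^\rho z_ig_i:z_i\in\Z,\ |z_i|\le n_i\Big\}
 \quad\text{and}\quad\prod_{i=1}^\rho(2n_i+1)\le m\Lambda(m)^C .
\end{equation*}
On this event, these integers, the set $B$, and one representation of each $j\in B$ can be computed in $m\Lambda(m)^C$ operations.
\end{lemma}

\begin{proof}
Represent the $v_i$ by integers in $[0,M)$, and let
\begin{equation*}
 \Gamma=\big\{\big(j/M,\,Q(j\bm v/M-\bm q)\big):j\in\Z,\ \bm q\in\Z^r\big\}\subset\R^\rho .
\end{equation*}
Every $j\in B$ is $M$ times the first coordinate of some $\bm u\in\Gamma\cap[-1/2,1/2]^\rho$.
The dual lattice is
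\begin{equation*}
 \Gamma^*=\{(a,\bm c/Q):a\in\Z,\ \bm c\in\Z^r,\ a+\bm c\cdot\bm v\equiv0\bmod M\},
\end{equation*}
and its determinant is $M/Q^r$.
A nonzero vector of $\Gamma^*$ of length less than one has $a=0$ and $0<\|\bm c\|_\infty<Q$.
For each such $\bm c$, the congruence $\bm c\cdot\bm v\equiv0$ has probability $1/M$.
So, except with probability $(2Q)^r/M\le0.01$, there is no such vector.

Compute a Korkin--Zolotarev basis $(\bm a_i)$ of $\Gamma^*$ and its dual basis $(\bm b_i)$ of $\Gamma$.
Each $\bm u$ as above equals $\sum_i\langle\bm u,\bm a_i\rangle\bm b_i$.
The coefficients are integers of modulus at most $n_i=\lceil\sqrt\rho\,\|\bm a_i\|_2/2\rceil$.
Let $g_i$ be $M$ times the first coordinate of $\bm b_i$.
This gives the inclusion.
Since $\|\bm a_i\|_2\ge1$, we have $2n_i+1\le4\sqrt\rho\,\|\bm a_i\|_2$.
By \eqref{eq:kz} and \eqref{eq:Msize},
\begin{equation*}
 \prod_i(2n_i+1)\le(4\rho^{3/2})^\rho M/Q^r\le m\Lambda(m)^C .
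\end{equation*}
To list $B$, we run through all $(z_i)$, test membership, and remove duplicates by sorting.
\end{proof}

\subsection{Evaluation on a progression}

On a progression of rank $\rho$, a function in $\mathcal T_I$ is an exponential sum in $\rho$ integer variables.
We can therefore use a nonequispaced FFT in dimension $\rho$ instead of $d$.
The variant below is the Taylor method of Anderson and Dahleh \cite{AD96}.

\begin{lemma}\label{lem:nfft}
Consider a progression \eqref{eq:progression}, indexed by $(z_i)$, and suppose that the phases $\bm k\cdot\bm y$ and $\bm k\cdot\bm\gamma_i$ are given for $\bm k\in I$.
For $0<\delta<1$, its Fourier matrix is entrywise within $\delta$ of a matrix which, like its adjoint, can be applied in
\begin{equation*}
 \big(C\log(2\rho/\delta)\big)^{\rho+1}(m+V\log V)
\end{equation*}
operations.
\end{lemma}

\begin{proof}
Choose powers of two $N_i\in[\pi n_i,2\pi n_i)$, and write
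$\bm k\cdot\bm\gamma_i\equiv(h_{\bm k,i}+\vartheta_{\bm k,i})/N_i$ with integers $h_{\bm k,i}$ and $|\vartheta_{\bm k,i}|\le1/2$.
The matrix entries are
\begin{equation*}
 \chi(\bm k\cdot\bm y)\prod_{i=1}^\rho\chi(z_ih_{\bm k,i}/N_i)\,\exp(2\pi\mathrm iz_i\vartheta_{\bm k,i}/N_i).
\end{equation*}
Let $P$ be the least integer with $P!\ge2\rho/\delta$, so $P\le C\log(2\rho/\delta)$.
Replace the last exponential in each factor by its Taylor polynomial of degree $P-1$.
The argument is imaginary and of modulus at most one.
Hence each entry changes by at most $(1+1/P!)^\rho-1\le\delta$.

Expanding the product gives a sum of $P^\rho$ matrices.
Each is the composition of a matrix with at most one nonzero entry per column, a discrete Fourier transform on $\prod_i\Z_{N_i}$, a restriction, and a diagonal scaling.
As $\prod_iN_i\le\pi^\rho V$, the FFT gives the stated cost.
The adjoint uses the adjoint factors in reverse order.
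\end{proof}

\begin{corollary}\label{cor:transform}
On the event of Lemma~\ref{lem:cover}, the list $X$ from \eqref{eq:X} is covered by $R\le\varepsilon^{-2}\Lambda(m)^C$ progressions of rank $r+1$ and volume at most $m\Lambda(m)^C$.
Let $|I|\le m$.
After $\varepsilon^{-2}dm\Lambda(m)^C$ operations of preprocessing, every sublist of $X$ has property \textup{(ii)} of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Take $\bm\gamma_i=g_i\bm\alpha$ and $\bm y=\bm y_l$.
We store the phases $\bm k\cdot\bm\gamma_i$ and $\bm k\cdot\bm y_l$, apply Lemma~\ref{lem:nfft} to each progression, and read off the required rows.
For the adjoint we extend the input by zeros.
The cost follows from $r+1\le C\sqrt{\log m}$.
\end{proof}

\section{Subsampling from matrix-vector products}\label{sec:sub}

For the existence of the points in Theorem~\ref{thm:main}, it now suffices to apply \cite{BSS12} to $X$.
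A fast construction, however, cannot afford to write down $\bm L_X$.
We follow the discrepancy approach of Reis and Rothvoss \cite{RR20}, which Jambulapati, Reis, and Tian \cite{JRT24} turned into a nearly linear algorithm by first-order optimization.
The strategy of this section is theirs.
We give a self-contained version that accesses the frame only through products with its matrix and the adjoint.

\subsection{A width estimate}

For matrices $\bm A_1,\dots,\bm A_n$ and $\bm x\in\R^n$, write $\bm A(\bm x)=\sum_ix_i\bm A_i$.
If $\bm A_i\succeq0$ and $\sum_i\bm A_i\preceq\Id$, then $\|\bm A(\bm x)\|\le\|\bm x\|_\infty$.

\begin{lemma}\label{lem:width}
Let $\bm A_1,\dots,\bm A_n\in\C^{m\times m}$ be positive semidefinite with $\sum_i\bm A_i\preceq\Id$, and let $\theta\ge\sqrt{m/n}$.
For a standard Gaussian vector $\bm g\in\R^n$,
\begin{equation*}
 \E\max\big\{\langle\bm g,\bm x\rangle:\bm x\in[-1,1]^n,\ \|\bm A(\bm x)\|\le\theta\big\}\ge\frac n{20}.
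\end{equation*}
\end{lemma}

\begin{proof}
Put $\bm E=\bm A(\bm x)/\theta$.
On the interior of the feasible set, define
\begin{equation*}
 \Phi(\bm x)=-\theta^{-2}\log\det(\Id-\bm E^2)-\sum_i\log(1-x_i^2).
\end{equation*}
This function tends to infinity at the boundary, and its Hessian satisfies $\bm H\succeq2\Id$.
Thus $\nabla\Phi(\bm x)=\bm g$ has a unique solution $\bm x(\bm g)$, which is smooth with Jacobian $\bm H^{-1}$.
At this point,
\begin{equation*}
 D\coloneqq\langle\bm g,\bm x\rangle
 =2\theta^{-2}\trace\big(\bm E^2(\Id-\bm E^2)^{-1}\big)+2\sum_i\frac{x_i^2}{1-x_i^2}.
\end{equation*}
With $\bm R_\pm=(\Id\pm\bm E)^{-1}$, the diagonal of the Hessian is
\begin{equation*}
 H_{ii}=\sum_\pm\Big(\theta^{-4}\trace\big((\bm R_\pm\bm A_i)^2\big)+(1\pm x_i)^{-2}\Big).
\end{equation*}
By positivity, $\trace((\bm R_\pm\bm A_i)^2)\le(\trace(\bm R_\pm\bm A_i))^2$.
Since $\bm R_++\bm R_-=2(\Id-\bm E^2)^{-1}$, it follows that
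\begin{align*}
 \sum_i\sqrt{H_{ii}}
 &\le2\theta^{-2}\trace\big((\Id-\bm E^2)^{-1}\big)+\sum_i\frac2{1-x_i^2}\\
 &=2\theta^{-2}m+2n+D\le4n+D .
\end{align*}
Gaussian integration by parts, the inequality $(\bm H^{-1})_{ii}\ge1/H_{ii}$, and Jensen's inequality give
\begin{equation*}
 \frac{\E D}n=\frac1n\E\trace\bm H^{-1}\ge\frac1n\sum_i\E\frac1{H_{ii}}\ge\Big(4+\frac{\E D}n\Big)^{-2}.
\end{equation*}
This forces $\E D\ge n/20$, and $D$ is at most the maximum in the statement.
\end{proof}

\subsection{Removing a fixed fraction of the points}

\begin{lemma}\label{lem:step}
Let $\bm U\in\C^{n\times m}$, $m\ge2$, have rows $\bm u_i^*$ and satisfy $\bm U^*\bm U\preceq\Id$.
Suppose that $\bm U$ and $\bm U^*$ can be applied in $T\ge n$ operations, and that $n/m$ exceeds a sufficiently large absolute constant.
With probability at least $1-n^{-2}$, and in $CT(n/m)^{11/2}\log^4n$ operations, one can find $\bm x\in[-1,1]^n$ with at least $cn$ coordinates equal to $-1$ and
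\begin{equation*}
 \Big\|\sum_ix_i\bm u_i\bm u_i^*\Big\|\le C\sqrt{m/n}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\bm A_i=\bm u_i\bm u_i^*$ and
\begin{equation*}
 \theta=\sqrt{2m/n},\qquad\ell=\log(2m),\qquad t=320,\qquad\beta=\ell/(t\theta).
\end{equation*}
For Hermitian $\bm Y$ let $\smax(\bm Y)=\log\trace(\mathrm e^{\bm Y}+\mathrm e^{-\bm Y})$.
This function is convex, and its second derivative in a direction $\bm Z$ is at most $\|\bm Z\|^2$, see \cite{Nes07}.
Moreover,
\begin{equation}\label{eq:smax}
 \max\{\ell,\|\bm Y\|\}\le\smax(\bm Y)\le\ell+\|\bm Y\|.
\end{equation}
Draw a standard Gaussian vector $\bm g$, and let $\bm x^\star$ be the minimizer on $[-1,1]^n$ of
\begin{equation*}
 F(\bm x)=\frac{\|\bm x\|_2^2}{t^2n}-\frac{\langle\bm g,\bm x\rangle}n+\frac1\ell\smax(\beta\bm A(\bm x)).
\end{equation*}

\emph{Step 1: many coordinates of $\bm x^\star$ have modulus one.}
This is an argument of Rothvoss \cite{Rot17}.
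For $J\subset\{1,\dots,n\}$ with $|J|\le n/2$, let $W_J$ be the maximum of $\langle\bm g,\bm y\rangle$ over all $\bm y\in[-1,1]^n$ that vanish on $J$ and satisfy $\|\bm A(\bm y)\|\le\theta$.
Lemma~\ref{lem:width}, applied to the indices outside $J$, gives $\E W_J\ge n/40$.
Both $W_J$ and $\|\bm g\|_1$ are $\sqrt n$-Lipschitz in $\bm g$, and $\E\|\bm g\|_1\le0.8n$.
By Gaussian concentration,
\begin{equation*}
 \mathbb P(W_J<n/80)\le\mathrm e^{-n/12800},\qquad\mathbb P(\|\bm g\|_1>n)\le\mathrm e^{-n/50}.
\end{equation*}
Fix an absolute $0<c_0\le1/2$ so small that at most $\mathrm e^{n/25600}$ sets $J$ have $|J|\le c_0n$.
Except with probability $2\mathrm e^{-n/25600}\le n^{-2}/2$, we have $\|\bm g\|_1\le n$ and $W_J\ge n/80$ for all these sets.
We assume this from now on.

By \eqref{eq:smax}, $F\ge0$ on the cube.
Let $J=\{i:|x_i^\star|=1\}$ and suppose that $|J|\le c_0n$.
If $\bm y$ attains $W_J$, then $F(t\bm y)\le1-4+2<0$.
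A small move from $\bm x^\star$ towards $t\bm y$ stays in the cube, because $\bm y$ vanishes on $J$.
By convexity it decreases $F$, a contradiction.
Hence $|J|>c_0n$.

\emph{Step 2: an approximate minimizer suffices.}
Let $\zeta=c_0\theta^2/(2t^2)$, and let $\bm x$ be a point of the cube with $F(\bm x)\le F(\bm x^\star)+\zeta$.
Then $F(\bm x)\le F(\bm0)+1=2$, so \eqref{eq:smax} gives $\|\bm A(\bm x)\|\le3t\theta$.
Strong convexity gives
\begin{equation*}
 \|\bm x-\bm x^\star\|_2^2\le t^2n\zeta=c_0n\theta^2/2 .
\end{equation*}
Thus at least $c_0n/2$ coordinates satisfy $|x_i|\ge1-\theta$.
After replacing $\bm x$ by $-\bm x$ if necessary, at least $c_0n/4$ coordinates are at most $-1+\theta$.
Setting those to $-1$ changes $\bm A(\bm x)$ by at most $\theta$ in norm.
The resulting vector has the required properties.

\emph{Step 3: minimization.}
We run the Frank--Wolfe iteration from $\bm x=\bm0$.
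Suppose that at each iterate we know a vector $\bm q$ with $\|\bm q-\nabla F(\bm x)\|_1\le\zeta/8$.
Let $\bm y$ be a vertex of the cube minimizing $\langle\bm q,\cdot\rangle$, and replace $\bm x$ by $\bm x+h(\bm y-\bm x)$, where $h=\zeta\theta^2/(2\ell)$.
With $\Delta=F(\bm x)-F(\bm x^\star)$, we have
\begin{equation*}
 \langle\nabla F(\bm x),\bm y-\bm x\rangle\le\langle\nabla F(\bm x),\bm x^\star-\bm x\rangle+\zeta/4\le-\Delta+\zeta/4 .
\end{equation*}
The second derivative of $F$ in the direction $\bm y-\bm x$ is at most $8/t^2+4\beta^2/\ell\le\ell/\theta^2$.
So the next gap is at most $(1-h)\Delta+h\zeta/2$.
The initial gap is at most one.
It falls to $\zeta$ after $\lceil h^{-1}\log(2/\zeta)\rceil\le C\theta^{-4}\log^2n$ steps.

\emph{Step 4: gradients.}
We estimate matrix exponentials with random vectors, as in \cite{AK16}.
With $\bm Y=\beta\bm A(\bm x)$, the $i$-th partial derivative of the last term of $F$ is
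\begin{equation*}
 \frac1{t\theta}\cdot\frac{\bm u_i^*\mathrm e^{\bm Y}\bm u_i-\bm u_i^*\mathrm e^{-\bm Y}\bm u_i}{\trace\mathrm e^{\bm Y}+\trace\mathrm e^{-\bm Y}} .
\end{equation*}
Note that $\sum_i\bm u_i^*\mathrm e^{\pm\bm Y}\bm u_i\le\trace\mathrm e^{\pm\bm Y}$.
If all the quadratic forms and both traces are known with relative error $\eta=\theta\zeta/8$, the $\ell_1$ error of the gradient is therefore at most $4\eta/(t\theta)\le\zeta/8$.

We have $\|\bm Y\|\le\beta$.
A Taylor polynomial $P$ of $\mathrm e^{\lambda/2}$ of degree $O(\beta+\log(1/\eta))=O(\theta^{-1}\log n)$ satisfies $|P(\lambda)^2\mathrm e^{-\lambda}-1|\le\eta/3$ on $[-\beta,\beta]$.
Let $\bm z$ be a standard complex Gaussian vector.
Then $|\bm u_i^*P(\pm\bm Y)\bm z|^2$ is exponentially distributed with mean $\bm u_i^*P(\pm\bm Y)^2\bm u_i$.
The same holds with coordinate vectors in place of the $\bm u_i$, and those means sum to the traces of $P(\pm\bm Y)^2$.
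We average over $C\eta^{-2}\log n$ fresh vectors $\bm z$ in each step.
By Bernstein's inequality and a union bound, all averages in all steps have relative error at most $\eta/3$, except with probability $n^{-2}/2$.

Since $\bm Y=\beta\bm U^*\diag(\bm x)\bm U$, the vectors $P(\pm\bm Y)\bm z$ and $\bm UP(\pm\bm Y)\bm z$ take $O(T\theta^{-1}\log n)$ operations.
Multiplying by the number of vectors and the number of steps gives $O(T\theta^{-11}\log^4n)$.
\end{proof}

\begin{proposition}\label{prop:sub}
Let $\bm U\in\C^{N\times m}$, $N\ge m\ge2$, satisfy $\bm U^*\bm U\preceq\frac32\Id$, and let $0<\varepsilon\le1/2$.
Suppose that $\bm U$ and $\bm U^*$ can be applied in $T\ge N$ operations.
With probability at least $0.99$, and in $CT(N/m)^{11/2}\log^4N$ operations, one can find $\bm s\in[0,\infty)^N$ with at most $Cm/\varepsilon^2$ nonzero entries and
\begin{equation*}
 \|\bm U^*\diag(\bm s)\bm U-\bm U^*\bm U\|\le\varepsilon .
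\end{equation*}
\end{proposition}

\begin{proof}
Start with $s_i=1$ for all $i$.
While the support has size $n>C_0m/\varepsilon^2$, apply Lemma~\ref{lem:step} to the rows $\sqrt{s_i/2}\,\bm u_i^*$ with $s_i>0$, and replace $s_i$ by $s_i(1+x_i)$.
The support shrinks to at most $(1-c)n$, and the Gram matrix changes by at most $C\sqrt{m/n}$.
At any stage, the sum of the changes is bounded by a geometric series with sum at most $C\varepsilon/\sqrt{C_0}$.
For large $C_0$ this is at most $\varepsilon$.
In particular, the Gram matrix stays below $2\Id$, so the lemma applies in every round.
The costs also sum geometrically, and the failure probability is at most $\sum_{n>C_0}n^{-2}\le0.01$.
\end{proof}

\subsection{Consequences for MZ inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\bm\alpha$, $\bm v$, and the shifts.
With probability at least $0.96$, the conclusions of Proposition~\ref{prop:upper} for the indicator function of $I$, of Corollary~\ref{cor:shifts}, and of Lemma~\ref{lem:cover} all hold.
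Then $m\le N\le\varepsilon^{-2}m\Lambda(m)^C$.
The algorithm is stopped if it exceeds its operation budget.

Let $\widetilde{\bm L}_X$ be the matrix from Corollary~\ref{cor:transform} with accuracy $m^{-3}$.
It can be applied in $T\le\varepsilon^{-2}m\Lambda(m)^C$ operations.
For a nonnegative diagonal matrix $\bm W$ of trace at most $3$, an entrywise comparison gives
\begin{equation}\label{eq:perturb}
 \|\widetilde{\bm L}_X^*\bm W\widetilde{\bm L}_X-\bm L_X^*\bm W\bm L_X\|\le m\cdot3m^{-3}\trace\bm W\le9m^{-2}\le\varepsilon/4 .
\end{equation}
Hence $\bm U=N^{-1/2}\widetilde{\bm L}_X$ satisfies $\|\bm U^*\bm U-\Id\|\le\varepsilon/2$.
Apply Proposition~\ref{prop:sub} with $\varepsilon/4$, and set $\bm W=\diag(\bm s)/N$.
This takes $\varepsilon^{-13}m\Lambda(m)^C$ operations, leaves at most $Cm/\varepsilon^2$ positive weights, and gives
\begin{equation*}
 \|\widetilde{\bm L}_X^*\bm W\widetilde{\bm L}_X-\Id\|\le3\varepsilon/4 .
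\end{equation*}
Any diagonal entry shows that $(1-m^{-3})^2\trace\bm W\le2$.
So \eqref{eq:perturb} applies to these weights, and \eqref{eq:mz} follows.
Property (ii) and the cost of the preprocessing are given by Corollary~\ref{cor:transform}.
\end{proof}

\section{Frequency sets that are hard for progressions}\label{sec:hard}

We need a small set containing long arithmetic progressions with many prescribed differences.
The construction by quadratic residues below is that of Green and Ruzsa \cite{GR19}.
We recall that O.~Zamir has used such sets to bound the maximal load of linear hashing from below, but we have not verified this reference.

\begin{lemma}\label{lem:kakeya}
For all sufficiently large $m$ there are an integer $H\ge m^{c/\log\log m}$ and a set $I\subset\{0,\dots,m^2\}$ of size $m$ with the following property.
For every integer $1\le q\le mH$, the set $I$ contains an arithmetic progression with $H$ terms and difference $q$.
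\end{lemma}

\begin{proof}
Let $P=p_1\cdots p_s$ be the product of the first $s$ odd primes, and let $E=(3/2)^s$.
Choose $s$ maximal with $PE^{-1/2}\le m$, and put $H=\lfloor E^{1/4}\rfloor$.
For large $m$, Chebyshev's estimate gives $p_{s+1}\le Cs\log s\le E^{1/4}$.
Maximality then yields $P\ge mE^{1/2}/p_{s+1}\ge mH$.
In particular $\log m\le Cs\log s$, which implies the lower bound on $H$.

Let $a_q\in[0,P)$ be the remainder of $q^2$ modulo $P$, and define
\begin{equation*}
 I_0=\{a_q+jq:1\le q\le P,\ 0\le j<H\}\subset[0,HP).
\end{equation*}
For fixed $j$, the polynomial $q^2+jq$ takes $(p_i+1)/2\le2p_i/3$ values modulo $p_i$.
It therefore takes at most $P/E$ values modulo $P$.
Each has $H$ representatives in $[0,HP)$, so $|I_0|\le H^2P/E\le m$.
From $P\ge3^s$ we get $E\le m$, and thus $HP\le mE^{3/4}\le m^2$.
We obtain $I$ by adding arbitrary elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
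The upper bound follows from Corollaries~\ref{cor:shifts} and~\ref{cor:transform}.

For the lower bounds, take $I$ and $H$ from Lemma~\ref{lem:kakeya}, and put $A=\frac12\log H$.
Consider points and weights satisfying \eqref{eq:mz} with $\varepsilon=1/2$, together with a cover by progressions.
Testing with a single character shows that the total weight lies in $[1/2,3/2]$.
If some progression has volume greater than $m\sqrt H$, both bounds hold.
So we assume that all volumes are at most $m\sqrt H$.

We claim that the points in one such progression of rank $\rho$ have total weight at most
\begin{equation}\label{eq:weight}
 24\rho\,\mathrm e^{-A/\rho}.
\end{equation}
Let $b=\lfloor\mathrm e^{A/\rho}/(4\rho)\rfloor\le H$.
If $b=0$, the claim is trivial.
Otherwise, in the notation of \eqref{eq:progression}, Dirichlet's box principle provides an integer $q$ with
\begin{equation*}
 1\le q\le\prod_i(8\rho bn_i)\le(4\rho b)^\rho V\le mH,
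 \qquad\|q\gamma_i\|_\T\le\frac1{8\rho bn_i}.
\end{equation*}
Then $\|q(x-y)\|_\T\le1/(8b)$ for every $x$ in the progression.
Choose $a$ such that $a+jq\in I$ for $0\le j<b$, and let
\begin{equation*}
 f(x)=b^{-1/2}\sum_{j=0}^{b-1}\chi\big((a+jq)(x-y)\big).
\end{equation*}
We have $\|f\|_{L_2}=1$.
On the progression, $\operatorname{Re}\chi(jq(x-y))\ge2^{-1/2}$, and hence $|f|^2\ge b/2$.
By \eqref{eq:mz}, the weight of the progression is at most $3/b\le6/(b+1)$.
This proves \eqref{eq:weight}.

If all ranks are one, at least $\mathrm e^A/48$ progressions are needed, which gives the bound on $\mathcal C_1(I)$.
For arbitrary ranks, we use $\rho\le2^\rho\mathrm e^{-\rho/4}$ and $\rho/4+A/\rho\ge\sqrt A$.
They bound \eqref{eq:weight} by $24\cdot2^\rho\mathrm e^{-\sqrt A}$.
Thus $\sum_l2^{\rho_l}\ge\mathrm e^{\sqrt A}/48$, which gives the bound on $\mathcal C(I)$.
\end{proof}

\section{Error and arithmetic cost of least-squares approximation}\label{sec:ls}

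Given points and weights, write $\|f\|_w^2=\sum_iw_i|f(\bm x_i)|^2$.
Let $Sf\in\mathcal T_I$ minimize $\|f-g\|_w$ over $g\in\mathcal T_I$.
If $\bm L^*\bm W\bm L\succeq a\Id$ with $a>0$, then $S$ is a linear projection onto $\mathcal T_I$ and
\begin{equation}\label{eq:stable}
 \|Sh\|_{L_2}^2\le a^{-1}\|Sh\|_w^2\le a^{-1}\|h\|_w^2 .
\end{equation}

\begin{lemma}\label{lem:solve}
Suppose that $\frac1{24}\Id\preceq\bm L^*\bm W\bm L\preceq6\Id$, and that property \textup{(ii)} of Theorem~\ref{thm:main} holds with $\varepsilon=1/2$.
For $0<\delta<1$, the coefficients of $Sf$ can be computed from the samples with Euclidean error at most $\delta\|f\|_w$ in $m\Lambda(m,\delta)^C$ operations.
\end{lemma}

\begin{proof}
The diagonal of the Gram matrix gives $\sum_iw_i\le6$.
If $\widetilde{\bm L}$ has accuracy $c\delta/\sqrt m$, then $\|\bm W^{1/2}(\widetilde{\bm L}-\bm L)\|\le\sqrt6\,c\delta$.
For small $c$, the singular values of $\bm W^{1/2}\widetilde{\bm L}$ lie between positive absolute constants, and its pseudoinverse is within $\delta/2$ of that of $\bm W^{1/2}\bm L$.
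Conjugate gradients on the perturbed normal equations, or equivalently LSQR, reach the error $\delta\|f\|_w/2$ in $O(\log(2/\delta))$ steps.
\end{proof}

\begin{corollary}\label{cor:nearbest}
Take the $n\le Cm$ points and weights from Theorem~\ref{thm:main} with $\varepsilon=1/2$.
For every continuous $f$,
\begin{equation*}
 \|f-Sf\|_{L_2}\le(1+\sqrt3)\min_{g\in\mathcal T_I}\|f-g\|_\infty .
\end{equation*}
Let $S_{\bm y}$ use the same points shifted by a uniform random $\bm y\in\T^d$.
For every $f\in L_2$,
\begin{equation*}
 \E\|f-S_{\bm y}f\|_{L_2}^2\le4\min_{g\in\mathcal T_I}\|f-g\|_{L_2}^2 .
\end{equation*}
In both cases, the design and the solution with tolerance $\delta$, as in Lemma~\ref{lem:solve}, together take $dm\Lambda(m,\delta)^C$ operations.
\end{corollary}

\begin{proof}
For $g\in\mathcal T_I$ and $h=f-g$, we have $f-Sf=h-Sh$.
By \eqref{eq:stable} and $\sum_iw_i\le3/2$, we get $\|Sh\|_{L_2}^2\le3\|h\|_\infty^2$.
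This proves the first bound.

A shift multiplies $\bm L$ by a diagonal unitary matrix, so it preserves \eqref{eq:mz} and the fast transform.
Let $g$ be the orthogonal projection of $f$ onto $\mathcal T_I$.
Then $h$ is orthogonal to $S_{\bm y}h$.
Since each shifted point is uniformly distributed, \eqref{eq:stable} gives $\E\|S_{\bm y}h\|_{L_2}^2\le3\|h\|_{L_2}^2$.
This proves the second bound.
The cost follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:solve}.
\end{proof}

We finish with deterministic worst-case recovery.
Let $\bm k_1,\bm k_2,\ldots\in\Z^d$ be distinct, and let $\sigma_1\ge\sigma_2\ge\dots>0$ be square-summable.
The space $H_\sigma$ consists of the continuous functions
\begin{equation*}
 f=\sum_j\hat f_j\,\chi(\bm k_j\cdot\bm x)
 \quad\text{with}\quad
 \|f\|_{H_\sigma}^2=\sum_j|\hat f_j|^2/\sigma_j^2<\infty .
\end{equation*}
The order of the error bound below is known from \cite{DKU23}, and with $2m$ points from \cite{CDKU26}.
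The new part is that it can be attained at almost linear cost per function, for any arrangement of the frequencies.
Here the points are precomputed, and we do not claim an almost linear bound for that step.

\begin{theorem}\label{thm:recovery}
Let $m\ge16$ and $I=\{\bm k_1,\dots,\bm k_m\}$.
There are at most $2m$ points and positive weights such that, for all $f\in H_\sigma$,
\begin{equation*}
 \|f-Sf\|_{L_2}^2\le145\Big(\sigma_{m+1}^2+\frac1m\sum_{j>m}\sigma_j^2\Big)\|f\|_{H_\sigma}^2 .
\end{equation*}
After preprocessing, the coefficients of $Sf$ can be computed with error $\delta\|f\|_w$ in $m\Lambda(m,\delta)^C$ operations for every $0<\delta<1$, where $C$ is absolute.
\end{theorem}

\begin{proof}
Denote the expression in parentheses by $s^2$.
Put $\tau_{\bm k_j}=1$ for $j\le m$, $\tau_{\bm k_j}=\sigma_j^2/s^2$ for $j>m$, and $\tau=0$ elsewhere.
Then $\tau\le1$ and $\sum_{\bm k}\tau_{\bm k}\le2m$.
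We use Sections~\ref{sec:bohr} and~\ref{sec:fft} with $2m$ in place of $m$ and with $\varepsilon=1/2$.
Fix $\bm\alpha,\bm v$ for which \eqref{eq:upper} and the conclusion of Lemma~\ref{lem:cover} hold.
Let
\begin{equation*}
 \bm a(\bm x)=\big(\chi(-\bm k\cdot\bm x)\big)_{\bm k\in I},
 \qquad\bm b(\bm x)=\big(\sqrt{\tau_{\bm k}}\,\chi(-\bm k\cdot\bm x)\big)_{\bm k\in\Z^d},
\end{equation*}
and let $\bm G$ and $\bm J$ be the averages of $\bm a\bm a^*$ and $\bm b\bm b^*$ over $X$.
As $\tau=1$ on $I$, Corollary~\ref{cor:shifts} gives $\bm G\succeq\frac12\Id$ with probability at least $0.99$.

The operator $\bm J$ is an average of $R$ independent operators with norm at most $K$ and mean $\diag(\tau)$.
Apply \eqref{eq:chernofftrace} to increasing finite sections containing $I$.
Their norms increase to $\|\bm J\|$, so
\begin{equation*}
 \mathbb P(\|\bm J\|>2)\le4m(\mathrm e/4)^{R/K}<1/2 .
\end{equation*}
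Hence some $X$ satisfies $\bm G\succeq\frac12\Id$, $\|\bm J\|\le2$, and $\trace\bm J\le2m$.

We apply \cite[Theorem~3]{CDKU26} to the uniform measure on $X$, regarding $\bm b$ as a map into the span of its values on $X$, where $\bm J$ is positive definite.
For every $n\ge m$, that theorem provides $n$ points of $X$ and positive weights with
\begin{align*}
 \sum_iw_i\bm a(\bm x_i)\bm a(\bm x_i)^*&\succeq\big(1-\sqrt{m/n}\big)^2\lambda_{\min}(\bm G)\Id,\\
 \sum_iw_i\bm b(\bm x_i)\bm b(\bm x_i)^*&\preceq\big(\sqrt{\|\bm J\|}+\sqrt{\trace(\bm J)/n}\big)^2\Id .
\end{align*}
For $n=2m$, the first constant is at least $1/24$ and the second is at most $6$.
Since $\bm a$ is a subvector of $\bm b$, we have $\frac1{24}\Id\preceq\bm L^*\bm W\bm L\preceq6\Id$.
Corollary~\ref{cor:transform} and Lemma~\ref{lem:solve} give the cost.

Finally, let $h=\sum_{j>m}\hat f_j\chi(\bm k_j\cdot\bm x)$.
Then $\|h\|_{L_2}^2\le s^2\|f\|_{H_\sigma}^2$, and the bound for $\bm b$ gives $\|h\|_w^2\le6s^2\|f\|_{H_\sigma}^2$.
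By orthogonality and \eqref{eq:stable},
\begin{equation*}
 \|f-Sf\|_{L_2}^2=\|h\|_{L_2}^2+\|Sh\|_{L_2}^2\le(1+24\cdot6)s^2\|f\|_{H_\sigma}^2 .\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADMPT99} N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank, and G.~Tardos, \emph{Linear hash functions}, J. ACM 46 (1999).

\bibitem{AD96} C.~Anderson and M.~D. Dahleh, \emph{Rapid computation of the discrete Fourier transform}, SIAM J. Sci. Comput. 17 (1996).

\bibitem{AK16} S.~Arora and S.~Kale, \emph{A combinatorial, primal-dual approach to semidefinite programs}, J. ACM 63 (2016).

\bibitem{Bar26} F.~Bartel, \emph{Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities}, arXiv:2608.25886 (2026).

\bibitem{BKPU24} F.~Bartel, L.~K\"ammerer, D.~Potts, and T.~Ullrich, \emph{On the reconstruction of functions from values at subsampled quadrature points}, Math. Comp. 93 (2024).

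\bibitem{BSU23} F.~Bartel, M.~Sch\"afer, and T.~Ullrich, \emph{Constructive subsampling of finite frames with applications in optimal function recovery}, Appl. Comput. Harmon. Anal. 65 (2023).

\bibitem{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem{CDKU26} A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich, \emph{Constructive discretization and approximation in reproducing kernel Hilbert spaces}, arXiv:2602.18719 (2026).

\bibitem{CDL13} A.~Cohen, M.~A. Davenport, and D.~Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. 13 (2013).

\bibitem{DKP10} M.~D\"ohler, S.~Kunis, and D.~Potts, \emph{Nonequispaced hyperbolic cross fast Fourier transform}, SIAM J. Numer. Anal. 47 (2010).

\bibitem{DKU23} M.~Dolbeault, D.~Krieg, and M.~Ullrich, \emph{A sharp upper bound for sampling numbers in $L_2$}, Appl. Comput. Harmon. Anal. 63 (2023).

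\bibitem{GR19} B.~Green and I.~Z. Ruzsa, \emph{On the arithmetic Kakeya conjecture of Katz and Tao}, Period. Math. Hungar. 78 (2019).

\bibitem{HK24} P.~van Hintum and P.~Keevash, \emph{Sharp bounds for a discrete John's theorem}, Combin. Probab. Comput. 33 (2024).

\bibitem{JKZ25} M.~Jaber, V.~M. Kumar, and D.~Zuckerman, \emph{Linear hashing is optimal}, Proc. STOC 2025.

\bibitem{JRT24} A.~Jambulapati, V.~Reis, and K.~Tian, \emph{Linear-sized sparsifiers via near-linear time discrepancy theory}, Proc. SODA 2024.

\bibitem{Kae19} L.~K\"ammerer, \emph{Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform}, Appl. Comput. Harmon. Anal. 47 (2019).

\bibitem{Kan87} R.~Kannan, \emph{Minkowski's convex body theorem and integer programming}, Math. Oper. Res. 12 (1987).

\bibitem{Kap17} M.~Kapralov, \emph{Sample efficient estimation and recovery in sparse FFT via isolation on average}, Proc. FOCS 2017.

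\bibitem{LLS90} J.~C. Lagarias, H.~W. Lenstra, Jr., and C.~P. Schnorr, \emph{Korkin--Zolotarev bases and successive minima of a lattice and its reciprocal lattice}, Combinatorica 10 (1990).

\bibitem{LP26} \emph{A linear programming characterization of the density--stability trade-off for exponential frames}, arXiv:2612.22017 (2026).

\bibitem{Nes07} Yu.~Nesterov, \emph{Smoothing technique and its applications in semidefinite optimization}, Math. Program. 110 (2007).

\bibitem{RR20} V.~Reis and T.~Rothvoss, \emph{Linear size sparsifier and the geometry of the operator norm ball}, Proc. SODA 2020.

\bibitem{Rot17} T.~Rothvoss, \emph{Constructive discrepancy minimization for convex sets}, SIAM J. Comput. 46 (2017).

\bibitem{TV06} T.~Tao and V.~Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.

\bibitem{Tro15} J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. 8 (2015).

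\end{thebibliography}

\end{document}
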